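# Approximating Semi-factual Explanations with Slack and an NP Oracle: A Model-Agnostic Algorithm and Matching Hardness for Tree Ensembles of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-factual explanation, in the form of a minimum sufficient reason, is a smallest set of features that guarantees a prediction. Finding one is $\Sigma_2^p$-hard for both tree ensembles and neural networks, so even an exact solver for NP problems is unlikely to suffice. We show that the two model types differ sharply once we allow approximation and a small slack $\eta$. Here the returned explanation must be valid, and its size is compared with that of the smallest explanation valid with margin $\eta$.

We give one randomized, model-agnostic algorithm that runs in expected polynomial time with an NP oracle. Its ratio is $O(\log^2M/\eta)$ for every efficiently computable regressor or bounded score that is uniformly close to some additive tree model with $M$ leaves. That tree model may have any depth, may be of superpolynomial size, and is never constructed. For random forest classifiers the ratio is $O(\log M/\eta)$. Unless the polynomial hierarchy collapses, both ratios are optimal up to absolute constants, and ReLU networks with one hidden layer admit no subpolynomial ratio. For tree ensembles, one more logarithmic factor removes the slack at all but a small set of tolerances. The main lemma also answers a question of Byramji et al. and lowers the exponent in the log-rank bound of Knop et al. for AND-functions from five to three.

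## 1 Introduction

A person affected by an automated decision may ask what would have changed it. They may also ask which of their features were enough to settle it. Explainable AI (XAI) answers the first question with a *counterfactual* explanation and the second with a *semi-factual* explanation. Both answers need to be short to be useful.

Artelt, Olsen and Tierney (2025) survey the complexity of both tasks. They prove that counterfactuals are hard to approximate for ReLU networks, additive tree models and nearest-neighbor regressors. They ask for a corresponding study of semi-factuals, noting that results do not readily transfer between the two.

The tasks lie at different levels of difficulty. A counterfactual can be found with a solver for NP problems, such as a SAT or integer programming solver, and this is common practice. A smallest sufficient reason is $\Sigma_2^p$-hard to find, and exact methods may call the solver exponentially often. This leads to our central question: *for which models is the computational power that finds counterfactuals also enough to find nearly smallest semi-factuals?*

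We make the following contributions. Ratios refer to algorithms with an NP oracle and slack $\eta$, as in Definition 2.

1. We give a model-agnostic algorithm with ratio $O(\log^2M/\eta)$, where $M$ is the number of leaves of the smallest additive tree model that uniformly approximates the given model. Depth plays no role, and the running time does not depend on $M$. For random forest classifiers, the same algorithm has ratio $O(\log M/\eta)$.
2. We prove that both ratios are optimal unless the polynomial hierarchy collapses. Under the same assumption, the ratio for ReLU networks with one hidden layer is polynomial.
3. For explicitly given forests, we obtain the optimal ratio deterministically, using only a counterfactual generator for the same forest.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their implications. All proofs are in Appendix A.

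## 2 Background & Foundations

### 2.1 Semi-factual Explanations

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with $d\ge2$. Each $\mathcal X_i$ is a finite set encoded in binary, such as a set of categories or of floating-point numbers. A *model* is a function $h:\mathcal X\to\mathbb Q$ given in any form that can be evaluated in polynomial time. Let $x$ be the instance to be explained. For $z\in\mathcal X$ and $S\subseteq[d]$, write $z^S$ for $z$ with the features in $S$ reset to their values in $x$.

We consider two settings. Each has a loss $L$, a requested level $t\ge L(x)$, and a stricter level $t^-$ determined by a slack $\eta\in(0,1)$.

- **Regression.** Here $L(z)=|h(z)-h(x)|$, the level $t>0$ is a tolerance, and $t^-=(1-\eta)t$. The range of $h$ is unrestricted.
- **Classification.** Here $h$ takes values in $[0,1]$, and $z$ receives the class of $x$ when $h(z)\le t$. We put $L=h$ and $t^-=t-\eta$.

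**Definition 1 (Sufficient reason).** A set $S$ is *$t$-sufficient* if $L(z^S)\le t$ for all $z\in\mathcal X$. The least size of such a set is $\mathrm{OPT}(t)$, which is $\infty$ if there is none.

For the vote share of an odd number of binary classifiers and $t=1/2$, this is the usual minimum sufficient reason. We call a point $z$ with $L(z)>t$ a *counterfactual*.

**Definition 2 (Approximation with slack).** A set $U$ achieves *ratio $R$ with slack $\eta$* if it is $t$-sufficient and $|U|\le R\cdot\mathrm{OPT}(t^-)$.

The slack affects only the benchmark. The returned explanation is valid at the requested level for every completion.

### 2.2 Computational Complexity

An NP oracle models an exact solver. The standard $\Sigma_2^p$-complete problem asks whether a circuit $\varphi$ satisfies $\exists a\,\forall b:\varphi(a,b)=1$. If a randomized polynomial-time algorithm with an NP oracle solved this problem with bounded error, the polynomial hierarchy would collapse, by the relativized Karp–Lipton theorem. Throughout, $\log$ has base two.

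### 2.3 Specific Models Considered

A *box* is a product set $B_1\times\dots\times B_d$ with $B_i\subseteq\mathcal X_i$. A decision tree tests one feature per node, so each leaf is a box. An *additive tree model* is a sum of decision trees with arbitrary leaf values, as produced by boosting. A *forest* is an average of decision trees with leaf values in $[0,1]$. We always count the leaves of all trees together. Finite domains are no restriction for these models, since the thresholds divide each real feature into finitely many intervals.

**Definition 3 (Box size).** For $\gamma\ge0$, let $\mathrm{box}_\gamma(h)$ be the least $M\ge2$ such that some real linear combination $g$ of at most $M$ box indicators satisfies $|g(z)-h(z)|\le\gamma$ for all $z$.

An additive tree model with $M\ge2$ leaves has $\mathrm{box}_\gamma(h)\le M$ for every $\gamma$. Box size depends only on the function computed by the model.

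## 3 Overview of Computational Complexity Results

**Exact explanations.** The minimum sufficient reason problem is $\Sigma_2^p$-complete for ReLU networks (Barceló et al., 2020), for random forests (Audemard et al., 2022), and for ensembles of perceptrons or of free binary decision diagrams, abbreviated FBDDs (Bassan et al., 2025). Exact complexity therefore does not distinguish these models. Subset-minimal reasons need only linearly many solver calls, but can be far from smallest. The standard exact method alternates between counterexamples and minimum hitting sets (Ignatiev et al., 2019).

**Approximations and special models.** Bassan and Katz (2023) compute bounds on the optimum during the search, and the quality of those bounds depends on the run. Bassan et al. (2026a) find smallest reasons with few verifier calls for sums of univariate networks. Refaeli et al. (2026) treat higher-order additive networks under a stronger notion of sufficiency. Bassan et al. (2026b) approximate global explanations over empirical distributions and prove inapproximability for local probabilistic ones. Umans (1999) proved $\Sigma_2^p$-hardness of approximation for the closely related shortest implicant problem. We know of no earlier polylogarithmic guarantee for local sufficient reasons of ensembles of unrestricted depth.

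**Techniques.** Our main algorithm uses halving with an NP oracle, following Bshouty et al. (1996) and Cai (2007). Its analysis builds on the bound of block sensitivity by degree due to Nisan and Szegedy (1994), which Kulkarni and Tal (2016) extended to fractional block sensitivity. Deep trees have high degree, so these bounds do not suffice here.

The closest result in terms of size is due to Knop et al. (2021). They bound the fractional monotone block sensitivity of a Boolean polynomial with $M$ monomials by $O(\log^4M)$. Byramji et al. (2024, Open Question 4) ask whether $O(\log^2M)$ holds. Our Lemma 1 proves this and extends it to bounded real functions with both kinds of literals.

| Model | Ratio achieved | Hardness |
|---|---|---|
| Forest classifier with $M$ leaves | $O(\log M/\eta)$ | $\Omega(\log M/\eta)$ |
| Additive tree model with $M$ leaves | $O(\log^2M/\eta)$ | $\Omega(\log^2M/\eta)$ |
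| Any model of box size $M$ | $O(\log^2M/\eta)$ | $\Omega(\log^2M/\eta)$ |
| One-hidden-layer ReLU network, FBDD ensemble or weighted sum of perceptrons, of size $n$ | – | $n^{\Omega(1)}$ |

*Table 1: Our results for an NP oracle and a fixed slack $\eta\le1/8$. Hardness assumes that the polynomial hierarchy does not collapse.*

## 4 New (In)approximability Results for Semi-factual Explanations

### 4.1 A Model-Agnostic Algorithm

The algorithm keeps a list $Z$ of counterfactuals. A counterfactual $z$ is used to test *every* candidate explanation $S$, by evaluating the model at $z^S$.

**Procedure HALVE$(k,K)$.** Start with $Z=\emptyset$. Repeat the following at most $8(\lfloor k\log(d+1)\rfloor+1)$ times.

1. Let $V=\{S\subseteq[d]: |S|\le k,\ L(z^S)\le t^-\text{ for all }z\in Z\}$. Give up if $V$ is empty.
2. Draw $\lceil32K^2\ln(4d)\rceil$ independent uniform members of $V$. Let $U_1$ consist of the features that occur in at least a fraction $1/(8K)$ of them.
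3. Draw $6K$ further members, and let $U_2$ be their union. Put $U=U_1\cup U_2$.
4. Maximize $L(z)$ over all $z$ that agree with $x$ on $U$. If the maximum is at most $t$, return $U$. Otherwise add a maximizer to $Z$.

The full algorithm returns $\emptyset$ if that set is $t$-sufficient. Otherwise it runs HALVE$(k,K)$ for all $k,K\in[d]$ and returns the smallest set found, or $[d]$ if none is found.

**Theorem 1.** *With an NP oracle, the algorithm runs in expected polynomial time and always returns a $t$-sufficient set. With probability at least $3/4$, it achieves the following ratio with slack $\eta$.*

*(a) For every model, the ratio is $O(\log^2M/\eta)$, where $M=\mathrm{box}_{\eta t/4}(h)$ in regression and $M=\mathrm{box}_{\eta/4}(h)$ in classification.*

*(b) In classification, if $h$ is uniformly within $\eta/4$ of a forest with $M\ge2$ leaves, the ratio is $O(\log M/\eta)$.*

*The implied constants are absolute.*

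Repetition makes the failure probability exponentially small. The tree model occurs only in the analysis. For example, a neural network that is uniformly close to some ensemble with $2^{d^{0.1}}$ leaves receives ratio $O(d^{0.2}/\eta)$, although that ensemble is too large to write down.

The proof shows that one counterfactual typically eliminates half of all candidates. This rests on the following inequality, which places no restriction on the coefficients or on the lengths of the terms.

**Lemma 1.** *Let $M\ge1$ and suppose that*
$$f(S)=c_0+\sum_{\ell=1}^Mc_\ell\,\mathbf 1[S\cap P_\ell=\emptyset]\,\mathbf 1[N_\ell\subseteq S]\qquad(S\subseteq[d])$$
*takes all its values in an interval of length $R$. Put $r=\lceil\log(8M)\rceil$. Let $\gamma>0$, and let $K\ge32r^2R/\gamma$ be a positive integer. Suppose a random set $S$ satisfies*
$$\Pr[i\in S]\le\frac1{4K}\ \text{ for all }i\in\bigcup_\ell N_\ell,\qquad \Pr[S\cap P_\ell\ne\emptyset]\le\frac r{6K}\ \text{ for all }\ell.$$
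*Then $\Pr[\,|f(S)-f(\emptyset)|\ge\gamma\,]\le1/2$.*

For tree ensembles, the slack can be removed at most levels.

**Corollary 1 (No slack at most levels).** *Let $h$ be an additive tree model with $M\ge2$ leaves, let $x$ be any instance, and let $\beta\in(0,1)$. Run the algorithm with $\eta=\beta/(2\lceil\log(d+1)\rceil+2)$. For every level $t$ outside an exceptional set, with probability at least $3/4$ its output satisfies*
$$|U|\le O\!\left(\frac{\log^2M\,\log d}{\beta}\right)\mathrm{OPT}(t).$$
*The exceptional set depends on $h$, $x$ and $\beta$. It has Lebesgue measure at most $\beta$, measured in $t$ for classification and in $\ln t$ for regression. For forest classifiers, $\log^2M$ can be replaced by $\log M$.*

Theorem 1 also covers kernel machines. It further covers plausible explanations in the sense of Amir et al. (2024), where only completions accepted by a context indicator $\pi$ count.

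**Corollary 2.** *With an NP oracle and slack $\eta$, the following ratios are achieved with probability at least $3/4$.*

*(a) Let $h(z)=\sum_jc_j\prod_i\phi_{ji}(z_i)$ be a regressor whose factors are efficiently computable with rational values in $[0,1]$, such as a Gaussian kernel machine with rounded factors. With $W=\sum_j|c_j|$, the ratio is*
$$O\!\left(\frac1\eta\log^2\!\Big(2+\frac{W\log(4|\mathcal X|)}{\eta t}\Big)\right).$$

*(b) Let $h$ be an additive tree model with $M\ge2$ leaves. Let $\pi$ be a $\{0,1\}$-valued decision tree with $M'$ leaves and $\pi(x)=1$. For plausible sufficient reasons, the ratio is $O(\log^2(MM')/\eta)$.*

### 4.2 Forests Need Only a Counterfactual Generator

A *generator* receives a set $U$. It either returns a counterfactual that agrees with $x$ on $U$, or reports that it found none. It is *exact* if it finds one whenever one exists.

**Theorem 2.** *Let $h$ be an explicitly given forest classifier with $M$ leaves, and suppose that $k=\mathrm{OPT}(t-\eta)$ is finite. Given any generator, a deterministic polynomial-time algorithm makes $O(1+k^2\log d)$ calls to it and returns a set $U$ on which it finds no counterfactual, with*
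$$|U|\le\frac{2k\ln M}{\eta}+1.$$
*If the generator is exact, then $U$ is $t$-sufficient.*

The counterfactuals need not be close to $x$ or optimal in any sense.

### 4.3 Matching Hardness

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For each fixed rational $\eta\in(0,1/8]$, given a model with $M$ leaves over binary features and an integer $k$, it is $\Sigma_2^p$-hard under randomized reductions to distinguish*
$$\mathrm{OPT}(t^-)\le k\qquad\text{from}\qquad\mathrm{OPT}(t)>\frac{c\,(\log M)^\omega}{\eta}\,k.$$
*This holds with $\omega=1$ for majority-vote forests and $t=1/2$. It holds with $\omega=2$ for additive tree models, in both regression and classification.*

Thus Theorem 1 is optimal in $M$ and $\eta$ together, unless the polynomial hierarchy collapses. Being handed the trees cannot improve the worst-case ratio by more than a constant factor.

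Finally, box size cannot be replaced by the size of the model's description.

**Theorem 4.** *For each fixed rational $\eta\in(0,1/4]$ there is $c>0$ such that it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}(\eta)\le k$ from $\mathrm{OPT}(1-\eta)>n^ck$, for models $h:\{0,1\}^d\to[0,1]$ of size $n$ with $h(x)=0$. This holds for ReLU networks with one hidden layer, for averages of FBDDs, and for weighted sums of perceptrons.*

**Remark 1.** The oracle is needed. Achieving any finite ratio with slack $\eta\le1/4$ is NP-hard, even for forests of constant depth.

### 4.4 A Consequence in Communication Complexity

Let $f:\{0,1\}^n\to\{0,1\}$, and identify inputs with subsets of $[n]$. For an input $A$, put nonnegative weights on the sets $S$ that are disjoint from $A$ and satisfy $f(A\cup S)\ne f(A)$. Require the sets containing any one coordinate to have total weight at most one. The largest total weight, over all such weightings and all $A$, is the *fractional monotone block sensitivity* $\mathrm{fmbs}(f)$.

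**Corollary 3.** *If the multilinear polynomial of $f$ has $M\ge2$ nonconstant monomials, then $\mathrm{fmbs}(f)=O(\log^2M)$. Consequently, the deterministic communication complexity of $(u,v)\mapsto f(u\wedge v)$ is $O(\log^3(\mathrm{rank})\log n)$, where rank is the real rank of its matrix.*

The bound of Knop et al. (2021) is $O(\log^5(\mathrm{rank})\log n)$.

## 5 Discussion of Open Questions & Implications for the XAI Community

Forests, additive tree models and neural networks have the same complexity for exact smallest explanations. With a solver and a small slack, their best worst-case ratios are logarithmic, squared logarithmic and polynomial, respectively, unless the polynomial hierarchy collapses. The choice of model therefore affects what can be promised about the length of an explanation.

Theorem 1 also gives surrogate models a new role. Usually a surrogate is trained and then explained, and the explanation may be false for the original model. Here the mere existence of a uniformly accurate surrogate gives a size guarantee, while validity is checked on the original model.

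For regulation, our results suggest requiring exact validity together with approximate minimality against explanations that hold with a margin. For forests, Theorem 2 meets this requirement with polynomially many calls to the tool that checks validity.

There are limitations. Our constants are large, and uniform sampling with a solver may be expensive. We have not evaluated either algorithm experimentally. The surrogate must be accurate on all inputs, and accuracy on typical data does not suffice for our proof. We leave open whether the ratio for kernel machines is optimal and whether the factor $\log d$ in Corollary 1 is necessary. We have not treated the maximum-change formalization of semi-factuals.

## 6 Conclusion

With an NP oracle and a small slack, one model-agnostic algorithm approximates minimum sufficient reasons within a factor governed by the logarithm of the model's box size. This gives polylogarithmic guarantees for tree ensembles of any depth. Unless the polynomial hierarchy collapses, these guarantees are optimal and do not extend to all ReLU networks with one hidden layer.

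## References

- G. Amir, S. Bassan, G. Katz. Hard to explain: On the computational hardness of in-distribution model interpretation. arXiv:2408.03915, 2024.
- A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025. arXiv:2601.09455.
- G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, P. Marquis. Trading complexity for sparsity in random forest explanations. *AAAI*, 2022.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- S. Bassan, G. Amir, M. Zehavi, G. Katz. What makes an ensemble (un)interpretable? *ICML*, 2025.
- S. Bassan, Y. Y. Elboher, T. Ladner, V. Şahin, J. Křetínský, M. Althoff, G. Katz. Provably explaining neural additive models. arXiv:2602.17530, 2026a.
- S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026b.
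- S. Bassan, G. Katz. Towards formal XAI: Formally approximate minimal explanations of neural networks. *TACAS*, 2023.
- M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Computing*, 2006.
- H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.
- J. Bruck, R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Computing*, 1992.
- N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 1996.
- F. Byramji, V. Jha, C. Kayal, R. Mittal. Relations between monotone complexity measures based on decision tree complexity. arXiv:2406.07859, 2024.
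- J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *JCSS*, 2007.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Information Theory*, 1999.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- A. Ignatiev, N. Narodytska, J. Marques-Silva. Abduction-based explanations for machine learning models. *AAAI*, 2019.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Information Theory*, 1972.
- A. Knop, S. Lovett, S. McGuire, W. Yuan. Log-rank and lifting for AND-functions. *STOC*, 2021.
- R. Kulkarni, A. Tal. On fractional block sensitivity. *Chicago J. Theoretical Computer Science*, 2016.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
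- I. Refaeli, Y. Y. Elboher, G. Katz, S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. arXiv:2611.11224, 2026.
- M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.
- C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

## A Appendix

### A.1 Proofs of Lemma 1 and Corollary 3

The idea is to use whole random sets as variables. In these variables every term has low degree with high probability, however long it was originally. The counting argument is in the spirit of the switching lemma (Håstad, 1986).

**Proof of Lemma 1.** Draw independent copies $S_1,\dots,S_K$ of $S$. For $y\in\{0,1\}^K$, put
$$S(y)=\bigcup_{j:y_j=1}S_j,\qquad G(y)=f(S(y)).$$
We bound the degree in $y$ of each of the two kinds of factors.

*Avoiding a set $P=P_\ell$.* We have
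$$\mathbf 1[S(y)\cap P=\emptyset]=\prod_{j:S_j\cap P\ne\emptyset}(1-y_j).$$
The probability that this product has at least $r$ factors is at most
$$\binom Kr\Big(\frac r{6K}\Big)^r\le(e/6)^r\le2^{-r}.$$

*Covering a set $N=N_\ell$.* The following decision tree computes $\mathbf 1[N\subseteq S(y)]$. Call an element covered if it lies in some $S_j$ for which $y_j$ has been queried and equals $1$.

- If every element of $N$ is covered, output $1$.
- Otherwise let $i$ be the least uncovered element. Query the least unqueried $j$ with $i\in S_j$, and repeat. If there is no such $j$, output $0$.

Suppose the tree has depth at least $r$. Then there are distinct indices $j_1,\dots,j_r$ and answers $b_1,\dots,b_r\in\{0,1\}$ such that, for every $s\le r$, the element
$$i_s=\min\Big(N\setminus\bigcup_{s'<s:\ b_{s'}=1}S_{j_{s'}}\Big)$$
exists and belongs to $S_{j_s}$.

Fix the indices and answers. The element $i_s$ is determined by $S_{j_1},\dots,S_{j_{s-1}}$, and $S_{j_s}$ is independent of these sets. Hence each of the $r$ conditions has conditional probability at most $1/(4K)$. There are at most $(2K)^r$ choices of indices and answers. So the depth is at least $r$ with probability at most $2^{-r}$.

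The degree of a decision tree is at most its depth. Therefore, with probability at least $1-2M2^{-r}\ge3/4$, the multilinear polynomial of $G$ has degree at most $2r$.

*Bounding the total change.* Suppose this degree bound holds. On $[0,1]^K$, the multilinear polynomial $G$ is an average of its values on $\{0,1\}^K$, so it stays in an interval of length $R$. For $I\subseteq[K]$, let $p_I(u)=G(u\mathbf 1_I)$. Then
$$p_I'(0)=\sum_{j\in I}\big(f(S_j)-f(\emptyset)\big).$$
By A. A. Markov's inequality, a polynomial of degree $n$ that maps $[0,1]$ into an interval of length $R$ has derivative at most $n^2R$ in absolute value on $[0,1]$. Apply this separately to the indices with positive and with negative differences. We obtain
$$\sum_{j=1}^K|f(S_j)-f(\emptyset)|\le8r^2R.$$
Thus at most $8r^2R/\gamma\le K/4$ of the summands are at least $\gamma$.

The expected fraction of such summands is therefore at most $1/4+1/4$. This expectation equals $\Pr[\,|f(S)-f(\emptyset)|\ge\gamma\,]$. ∎

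**Proof of Corollary 3.** Choose $A$ and weights of total $F=\mathrm{fmbs}(f)$. Dividing the weights by $F$ gives a random set $S$ with $\Pr[i\in S]\le1/F$ for every $i$, and with $f(A\cup S)\ne f(A)$ always.

The function $S\mapsto f(A\cup S)$ has the form required by Lemma 1, with every $P_\ell$ empty and $R=1$. If $F\ge128r^2$, the lemma applies with $\gamma=1$ and $K=32r^2$, which is a contradiction. Hence $F<128r^2$.

Knop et al. (2021) bound the communication complexity by $O(\mathrm{fmbs}(f)\log M\log n)$; see also Byramji et al. (2024, Section 1). The rank is $M$ or $M+1$, so the second claim follows. ∎

### A.2 Proofs of Theorem 1 and Corollaries 1 and 2

**Proof of Theorem 1.**

*Running time and validity.* Membership in $V$ is decidable in polynomial time. Bellare et al. (2000) show that an NP oracle allows exactly uniform sampling from any nonempty set of NP witnesses in expected polynomial time. Step 4 is a binary search with the oracle. Every returned set has passed a sufficiency test or equals $[d]$, so it is $t$-sufficient.

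*Size.* The empirical frequencies in Step 2 sum to at most $k$. Hence $|U_1|\le8Kk$ and $|U|\le14Kk$.

If $\mathrm{OPT}(t^-)$ is $0$ or $\infty$, there is nothing more to prove. Otherwise put $k=\mathrm{OPT}(t^-)$ and $r=\lceil\log(8M)\rceil$. Set
$$K=\lceil160r^2/\eta\rceil\ \text{ in part (a)},\qquad K=\lceil r/\eta\rceil\ \text{ in part (b)}.$$
If $K>d$, even $[d]$ has size at most $Kk$. It remains to show that HALVE$(k,K)$ returns a set with probability at least $3/4$. A smallest $t^-$-sufficient set always belongs to $V$, so $V$ is never empty.

*Good rounds.* Let $g=\sum_\ell c_\ell\mathbf 1_{B_\ell}$ be the approximating function, with $B_\ell=\prod_iB_{\ell,i}$. In part (b), the boxes are the leaves of the forest. Put
$$P_\ell=\{i:x_i\notin B_{\ell,i}\}.$$
Let $S$ be uniform in the current $V$. Call the round *good* if:

1. every $i$ with $\Pr[i\in S]>1/(4K)$ belongs to $U$;
2. every $P_\ell$ with $\Pr[S\cap P_\ell\ne\emptyset]>r/(6K)$ meets $U$.

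By Hoeffding's inequality, a fixed feature as in condition 1 is missing from $U_1$ with probability at most $1/(4d)$. A fixed set as in condition 2 misses $U_2$ with probability at most $e^{-r}\le1/(8M)$. So, whatever happened earlier, the round is good with probability at least $1/2$.

*A good round returns a set or halves $V$.* Suppose the round adds $z$ to $Z$. Put $N_\ell=\{i:z_i\notin B_{\ell,i}\}$. For every $S\subseteq[d]$,
$$f(S):=g(z^S)=\sum_\ell c_\ell\,\mathbf 1[S\cap P_\ell=\emptyset]\,\mathbf 1[N_\ell\subseteq S].$$
Since $z$ agrees with $x$ on $U$, we have $P_\ell\cap U=N_\ell\cap U$. If this set is nonempty, term $\ell$ is identically zero and we discard it. For every other term, both $P_\ell$ and $N_\ell$ avoid $U$. Conditions 1 and 2 thus give the two probability hypotheses of Lemma 1.

Say that $S$ *survives* if $L(z^S)\le t^-$. There are three cases.

- **Part (a), regression.** Let $\Delta=L(z)>t$. Every $z^S$ agrees with $x$ on $U$, so $L(z^S)\le\Delta$ by the choice of $z$. Hence the values of $f$ lie in an interval of length $R=2\Delta+\eta t/2\le5\Delta/2$. A survivor satisfies
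$$|f(S)-f(\emptyset)|\ge\Delta-(1-\eta)t-\eta t/2\ge\eta\Delta/2.$$
With $\gamma=\eta\Delta/2$ we have $32r^2R/\gamma\le160r^2/\eta\le K$. By Lemma 1, at most half of $V$ survives.

- **Part (a), classification.** The values of $f$ lie in an interval of length $3/2$. A survivor satisfies $h(z)-h(z^S)>\eta$, so $|f(S)-f(\emptyset)|\ge\eta/2$. Lemma 1 applies because $K\ge96r^2/\eta$.

- **Part (b).** Each leaf $\ell$ reached by $z$ has $N_\ell=\emptyset$, so $P_\ell$ avoids $U$. The point $z^S$ reaches the same leaf unless $S$ meets $P_\ell$. Averaging over the trees and using condition 2 gives $\mathbb E|f(S)-f(\emptyset)|\le r/(6K)$. Survivors have $|f(S)-f(\emptyset)|\ge\eta/2$, so their fraction is at most $r/(3K\eta)\le1/3$.

*Number of rounds.* Initially $|V|\le(d+1)^k$. Put $n_0=\lfloor k\log(d+1)\rfloor+1$. Without a limit on the rounds, the procedure would return a set by its $n_0$-th good round. Its expected number of rounds would be at most $2n_0$. It therefore returns within $8n_0$ rounds with probability at least $3/4$. ∎

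**Proof of Corollary 1.** Put $\Lambda=\lceil\log(d+1)\rceil$. The function $\lambda(t)=\lceil\log(\mathrm{OPT}(t)+1)\rceil$ is nonincreasing with values in $\{0,\dots,\Lambda,\infty\}$. It has at most $\Lambda+1$ jump points.

If $[t^-,t]$ contains no jump point, then $\mathrm{OPT}(t^-)\le2\,\mathrm{OPT}(t)$, and Theorem 1 gives the claim. In classification, each jump point excludes an interval of length $\eta$. In regression, it excludes an interval of length $-\ln(1-\eta)\le2\eta$ in $\ln t$. The total is at most $2\eta(\Lambda+1)=\beta$. ∎

**Proof of Corollary 2.** For (a), assume $W>0$. Choose $j$ with probability $|c_j|/W$, and choose independent uniform $\theta_1,\dots,\theta_d\in[0,1]$. The set $B=\{z:\phi_{ji}(z_i)\ge\theta_i\text{ for all }i\}$ is a box, and
$$\mathbb E\big[W\operatorname{sign}(c_j)\mathbf 1_B(z)\big]=h(z).$$
Average independent samples. Hoeffding's inequality and a union bound over $\mathcal X$ give
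$$\mathrm{box}_\gamma(h)\le2+2W^2\gamma^{-2}\ln(4|\mathcal X|).$$
Now apply Theorem 1(a).

For (b), apply Theorem 1(a) to $\pi\cdot(h-h(x))$ in regression and to $\pi\cdot h$ in classification. The sufficient reasons of these models are exactly the plausible sufficient reasons of $h$. An intersection of boxes is a box, so their box size is at most $M'(M+1)$. ∎

### A.3 Proof of Theorem 2

We use multiplicative weights, as in Littlestone (1988) and Brönnimann and Goodrich (1995). Let $\tau$ be the number of trees, and define $P_\ell$ as above.

First call the generator on $\emptyset$, and return $\emptyset$ if it finds nothing. This covers the case $k=0$. Otherwise try the guesses $k'=1,2,\dots$ in order. For each guess, start with weights $s_i=k'/d$ and perform at most $\lfloor6k'\ln d\rfloor+1$ rounds of the following steps.

1. Call a leaf *heavy* if $\sum_{i\in P_\ell}s_i\ge\eta/2$. Greedily choose a set $U$ that meets $P_\ell$ for every heavy leaf.
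2. Call the generator on $U$. If it finds nothing, return $U$.
3. Otherwise let $z$ be its counterfactual. Let $n_i$ count the trees in which $z$ reaches a leaf $\ell$ with $i\in P_\ell$, and put $a_i=n_i/(\eta\tau)$. Multiply each $s_i$ by $1+a_i$, and rescale the weights to sum to $k'$.

*Size.* Consider any nonempty collection of heavy leaves, and draw $i$ with probability $s_i/k'$. In expectation, $i$ belongs to $P_\ell$ for at least a fraction $\eta/(2k')$ of them. So each greedy step handles at least this fraction of the remaining heavy leaves. It follows that $|U|\le(2k'/\eta)\ln M+1$.

*The guess $k'=k$ succeeds.* Let $S^*$ be a $(t-\eta)$-sufficient set of size $k$. Every leaf reached by $z$ has $P_\ell\cap U=\emptyset$ and is therefore not heavy. This gives $\sum_ia_is_i\le1/2$.

On the other hand, $h(z)-h(z^{S^*})>\eta$. So more than $\eta\tau$ trees send $z$ and $z^{S^*}$ to different leaves. In each of these trees, the leaf of $z$ has $P_\ell\cap S^*\ne\emptyset$. Hence $\sum_{i\in S^*}a_i\ge1$.

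Each update therefore multiplies $\prod_{i\in S^*}s_i$ by at least
$$\frac{2}{(1+1/(2k))^k}\ge\frac2{\sqrt e}>e^{1/6}.$$
This product starts at $(k/d)^k$. By the arithmetic–geometric mean inequality, it never exceeds $1$. There are thus at most $6k\ln d$ updates, and the algorithm returns by guess $k$. Each weight is, up to normalization, a product of polynomially many short rationals, so the running time is polynomial. ∎

### A.4 Proofs of Theorems 3 and 4 and Remark 1

We reduce from deciding $\exists a\,\forall b:\varphi(a,b)=1$. By padding, assume that $a,b\in\{0,1\}^m$, that $\varphi$ has at most $m$ gates, and that $m\ge1/\eta$ is sufficiently large.

The first step encodes each assignment $a$ as a set of features, so that even a much larger set is close to only a few encodings. Umans (1999) used dispersers for this purpose. We use a concatenated code with a standard decoding argument, as in Sudan et al. (2001).

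**Lemma 2.** *Let $q\ge2$ be a power of two. In time polynomial in $m$ and $q$, one can construct an integer $k$ and a nondeterministic circuit accepting a nonempty set $A\subseteq\{0,1\}^{[k]\times[q]}$ such that:*

- *If $\varphi$ is a yes-instance, there is a set $S^*$ of $k$ coordinates on which every $y\in A$ has at least $k/2$ ones.*
- *If $\varphi$ is a no-instance, every $y$ with at most $kq/4$ zeros belongs to $A$.*

**Proof.** Let $Q$ be the least power of two with $Q\ge2^{13}qm$, and let $\mathbb F$ be the field with $Q$ elements. Fix a map $\mathrm{pr}:\mathbb F\to[q]$ whose fibers have equal size. Put $k=Q^3$ and identify $[k]$ with $\mathbb F^3$. Let $f_a$ be the polynomial of degree less than $m$ with coefficient vector $a$. Define
$$S_a=\big\{\big((\alpha,\beta_1,\beta_2),\ \mathrm{pr}(\beta_1f_a(\alpha)+\beta_2)\big):\ \alpha,\beta_1,\beta_2\in\mathbb F\big\}.$$
Call $a$ *close* to $y$ if $y$ vanishes on more than half of $S_a$. We claim that all close assignments can be listed in polynomial time whenever $y$ has at most $kq/4$ zeros.

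For $\alpha\in\mathbb F$, let $Z_\alpha\subseteq\mathbb F^2\times[q]$ be the zero set of $y$ in slice $\alpha$, and let $\zeta_\alpha$ be its density. For $u\in\mathbb F$, put
$$\Gamma_\alpha(u)=\Pr_{\beta_1,\beta_2}\big[(\beta_1,\beta_2,\mathrm{pr}(\beta_1u+\beta_2))\in Z_\alpha\big].$$
Under the uniform measure, the functions
$$\psi_u(\beta_1,\beta_2,\sigma)=q\,\mathbf 1[\sigma=\mathrm{pr}(\beta_1u+\beta_2)]-1$$
are orthogonal, because the values $\beta_1u+\beta_2$ are uniform and pairwise independent. Each has squared norm $q-1$, and $\langle\mathbf 1_{Z_\alpha},\psi_u\rangle=\Gamma_\alpha(u)-\zeta_\alpha$. Bessel's inequality gives
$$\sum_u(\Gamma_\alpha(u)-\zeta_\alpha)^2\le q.$$
Hence at most $64qQ$ pairs $(\alpha,u)$ satisfy $\Gamma_\alpha(u)-\zeta_\alpha\ge1/8$.

If $a$ is close, the average over $\alpha$ of $\Gamma_\alpha(f_a(\alpha))-\zeta_\alpha$ exceeds $1/4$. Each term is at most $1$, so the graph of $f_a$ contains more than $Q/8$ of these pairs.

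Given $N$ distinct points of $\mathbb F^2$, the algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $m$ through more than $\sqrt{mN}$ of them, in time polynomial in $m$, $N$ and $Q$. Since $\sqrt{64qQm}<Q/8$, the claim follows.

The circuit accepts $y$ if it has at most $kq/4$ zeros and if, for each close $a$, the circuit can guess a string $b$ with $\varphi(a,b)=0$. The all-ones string is always accepted. In a no-instance, suitable guesses always exist. In a yes-instance with witness $a$, this $a$ is close to no accepted string, so $S^*=S_a$ works. ∎

**Local tests.** We use the assignment testers of Dinur (2007), also called PCPs of proximity (Ben-Sasson et al., 2006). There are absolute constants $\kappa$ and $\rho\in(0,1]$ with the following property. From a circuit accepting $A$, one can construct in polynomial time a list of constraints, each on at most $\kappa$ bits of the input $y$ and an auxiliary string $w$. The fraction $v(y,w)$ of violated constraints satisfies:

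- if $y\in A$, then $v(y,w)=0$ for some $w$;
- if $y$ has relative Hamming distance at least $\delta$ from $A$, then $v(y,w)\ge\rho\delta$ for every $w$.

The published statement concerns deterministic circuits. For a nondeterministic circuit, take as input the guess together with enough copies of $y$ to fill at least half of the input. Let the circuit check that the copies agree, and apply the tester. Then identify the copies and include the guess in $w$. This only halves $\rho$.

**The model.** Let $J=\lceil kq/\eta\rceil$. The features are the bits of $y$, strings $w_1,\dots,w_J$, and bits $u_1,\dots,u_J$. The instance $x$ is the zero vector. For a polynomial $p$ with $p(0)=1$, define
$$H=\frac1J\sum_{j=1}^Ju_j\,p\big(v(y,w_j)\big).$$
Then $H(x)=0$. Put $\nu=\rho/(2q)$.

**Observation 1.** *In a yes-instance, fixing $S^*$ ensures $|H|\le\max_{[\nu,1]}|p|$.*

Indeed, a string $y$ that vanishes on $S^*$ has relative distance at least $1/(2q)$ from $A$. So $v(y,w_j)\ge\nu$ for every $j$.

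**Observation 2.** *In a no-instance, every set $S$ of at most $kq/4$ features has a completion with $H\ge1-\eta/4$.*

Indeed, set all bits of $y$ outside $S$ to one, so that $y\in A$. The set $S$ touches at most $\eta J/4$ of the groups $(u_j,w_j)$. Set those groups to zero. In every other group, take $u_j=1$ and a string $w_j$ that violates no constraint.

**Proof of Theorem 3.** We first carry out the construction for any fixed rational $\eta\le1/4$. Let $D=\lceil\log m\rceil$, and let $q$ be the largest power of two with $q\le\rho D^\omega/(32\eta)$. For large $m$ we have $q\ge2$. Also $D^\omega\nu\ge16\eta$. With $T_D$ the Chebyshev polynomial, choose
$$p(v)=(1-v)^D\ \text{ if }\omega=1,\qquad p(v)=\frac{T_D(1+\nu-v)}{T_D(1+\nu)}\ \text{ if }\omega=2.$$
We have $(1-\nu)^D\le1/(1+D\nu)$. Moreover, $|T_D|\le1$ on $[-1,1]$, the function $T_D$ increases on $[1,\infty)$, and $T_D(1+\nu)\ge1+D^2\nu$. In both cases, therefore,
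$$|p|\le1\text{ on }[0,1],\qquad|p|\le\frac1{1+16\eta}\le1-3\eta\text{ on }[\nu,1].$$
We now turn $H$ into an ensemble of polynomial size by sampling, as in Bruck and Smolensky (1992).

*Forests.* Choose $j$ and $D$ constraints independently and uniformly. Consider the tree that outputs $1$ exactly when $u_j=1$ and $(y,w_j)$ satisfies these constraints. It has at most $2^{\kappa D+1}$ leaves. With probability $1/2-\eta$, replace it by the constant $0$. The resulting random tree has expectation $(1/2+\eta)H$.

Let $h$ be the average of $\Theta(d/\eta^2)$ independent such trees, taking an odd number. By Hoeffding's inequality and a union bound over the $2^d$ inputs, $h$ is uniformly within $\eta/4$ of its expectation with probability at least $0.99$. Suppose it is.

In a yes-instance, fixing $S^*$ gives
$$h\le\frac{1/2+\eta}{1+16\eta}+\frac\eta4\le\frac12-\eta.$$
The last step uses $(1/2-5\eta/4)(1+16\eta)\ge1/2+\eta$, which holds for $\eta\le1/4$. In a no-instance, every set of at most $kq/4$ features has a completion with
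$$h\ge(1/2+\eta)(1-\eta/4)-\eta/4>1/2.$$

*Additive tree regressors.* Write $p(v)=\sum_{i\le D}p_iv^i$ and $W=\sum_i|p_i|$. The recurrence $T_{n+1}(s)=2sT_n(s)-T_{n-1}(s)$ gives $W\le7^D$.

Choose $i$ with probability $|p_i|/W$. Then choose $j$ and $i$ constraints independently and uniformly. Consider the tree that outputs $W\operatorname{sign}(p_i)$ when $u_j=1$ and $(y,w_j)$ violates all these constraints, and outputs $0$ otherwise. It has at most $2^{\kappa D+1}$ leaves and expectation $H$.

The average $h$ of $\Theta(W^2d/\eta^2)$ independent such trees has $h(x)=0$. With probability at least $0.99$, it is uniformly within $\eta/4$ of $H$. Take $t=1-\eta$. In a yes-instance, fixing $S^*$ gives
$$|h|\le1-11\eta/4\le(1-\eta)^2=t^-.$$
In a no-instance, every set of at most $kq/4$ features has a completion with $h\ge1-\eta/2>t$.

*Additive tree classifiers.* For $\eta\le1/8$, run the regression construction with $2\eta$ and use the score $(h+2)/4$. When the sampling succeeds, this score lies in $[0,1]$. The two bounds above become $3/4-11\eta/8$ and $3/4-\eta/4$. They differ by more than $\eta$, so $t=3/4-3\eta/8$ works.

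*The gap.* In every case, yes-instances have $\mathrm{OPT}(t^-)\le k$ and no-instances have $\mathrm{OPT}(t)>kq/4$. Since $m\ge1/\eta$, the quantities $q$, $k$, $d$, $W$ and $2^{\kappa D}$ are bounded by fixed polynomials in $m$. The reduction thus takes polynomial time, and $\log M\le CD$ for an absolute constant $C$. Finally, allowing for the doubling of $\eta$ in the classifier case,
$$\frac q4\ge\frac{\rho D^\omega}{512\eta}\ge\frac{c(\log M)^\omega}{\eta}$$
for an absolute constant $c>0$. ∎

**Proof of Theorem 4.** Let $q$ be the largest power of two with $q\le m$. Let $E$ be an efficiently constructible binary linear code of polynomial length and constant relative distance $\delta_0>0$ (Justesen, 1972). Apply the tester to $E(A)$, and define $H$ using $v(E(y),w_j)$.

In a yes-instance, a string $y$ that vanishes on $S^*$ is not in $A$. So $E(y)$ has relative distance at least $\delta_0$ from $E(A)$, and $v\ge\rho\delta_0$. Take $p(v)=(1-v)^D$, where $D$ is a constant with $(1-\rho\delta_0)^D\le\eta$. Let $h=H$. Then $\mathrm{OPT}(\eta)\le k$ in a yes-instance. Observation 2 is unchanged, so $\mathrm{OPT}(1-\eta)>kq/4$ in a no-instance.

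It remains to represent $h$. It is the average, over all $j$ and all $D$-tuples of constraints, of polynomially many Boolean terms. Since $E$ is linear, each term is a function of at most $s=\kappa D+1$ parities of the features. An ordered decision diagram of width $2^s$ computes such a term, and it is an FBDD.

For the other two representations, let $n_i\le d$ count the ones among the features in the $i$-th parity. The term is a function of the linear form
$$\xi=\sum_{i=1}^s(d+1)^{i-1}n_i\in\{0,\dots,(d+1)^s-1\}.$$
Every function on this range is a constant plus a linear combination of the functions $\max(0,\xi-l)$, with $l$ in the same range. The same is true of the functions $\mathbf 1[\xi\ge l]$.

All three representations have size $n$ polynomial in $m$. Hence $q/4\ge n^c$ for some $c>0$ and all large $m$. ∎

**Proof of Remark 1.** The PCP theorem turns a formula into constraints of constant arity. The violated fraction $v(w)$ can be made $0$ if the formula is satisfiable, and otherwise is always at least a constant $\rho>0$. Choose a constant $D$ with $(1-\rho)^D\le1/4$.

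The function $h(u,w)=u(1-v(w))^D$ is a forest of constant depth and polynomial size. Take $x=0$ and $t=1/2$. If the formula is unsatisfiable, then $\mathrm{OPT}(t-\eta)=0$, so any algorithm with finite ratio returns $\emptyset$. If it is satisfiable, then $\emptyset$ is not $t$-sufficient. ∎
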